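\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mat}[1]{{\mathbf{#1}}}
\DeclareMathOperator{\tr}{tr}

\title{Analyzing Hashed PCA One Feature at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing makes Principal Component Analysis (PCA) affordable on
data with very many features. Karampatziakis and Mineiro showed that it
nearly preserves the top principal subspace, by combining a tail bound
for hashed inner products with Wedin's theorem. We give a short proof of
their result that assumes no concentration inequality beyond Markov's and
no perturbation theorem. The proof inserts the features one at a time and
follows a single bounded function of the error in the Gram matrix. It also
needs weaker hypotheses and makes the constant explicit.
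\end{abstract}

\section{Introduction}

PCA summarizes a data matrix $\mat{X}\in\R^{n\times p}$, with $n$ examples
and $p$ features, by its top $k$ singular vectors. Randomized
algorithms~\cite{HMT} find these in a few passes, but they store a
$p\times k$ matrix, which can be too large. The HPCA algorithm of
Karampatziakis and Mineiro~\cite{KM} first hashes the features into
$d\ll p$ buckets. Their Subspace Approximation theorem justifies this
step: if no example is concentrated on a few features and $d$ is at least
of order $\log(n/\delta)/\epsilon^2$, then, except with probability
$O(\delta)$, the principal subspace moves by $O(\epsilon/\gamma)$, where
$\gamma$ is a spectral gap.

The difficult part of this theorem is the logarithmic dependence on
$1/\delta$, since a variance calculation would ask for $d$ of order
$1/(\delta\epsilon^2)$. In this paper we obtain it by a direct induction.
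When a feature is inserted, the error in the Gram matrix takes a symmetric
random step, whose size depends on the current contents of the buckets.
The total squared length of the buckets can in turn be read off from the
trace of the error. So while the error is small, its next step is small
too. Because this reasoning applies to the whole matrix at once, we need
no bound on bucket loads, no polarization, and no union bound.

\subsection{Relation to Prior Work}

The argument outlined in~\cite{KM} applies Wedin's theorem~\cite{Wedin} on
top of the inner product guarantee of Weinberger et al.~\cite{Weinberger}.
That guarantee is proved by bounding the load of every bucket with
Bernstein's inequality, handling the signs with a consequence~\cite{LAS}
of Talagrand's inequality, and polarizing. It must then be applied to all
pairs of examples. Other proofs of the underlying tail bound use the FKG
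inequality~\cite{DKS}, the Hanson--Wright inequality with combinatorial
moment estimates~\cite{KN10}, or a count of Eulerian graphs~\cite{FKL}.
The last gives the sharp tradeoff between the parameters, later extended
in~\cite{Jagadeesan}. The short analyses of Cohen et al.~\cite{CJN} concern
projections that send each feature to many buckets. Kane and
Nelson~\cite{KN14} show how moment bounds for one vector give Frobenius
bounds for matrix products without a union bound. Several of these works
tolerate heavier features or less independence than we do. Our
contribution is a simpler proof in the regime of~\cite{KM}.

Closest in method is the work of Li~\cite{Li}, who projects a single vector
one coordinate at a time, observes that the current error controls the next
increment, and stops the process when the error becomes large. That
analysis assumes projection vectors which are sub-Gaussian at scale
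$1/\sqrt d$, and the signed coordinate vectors of hashing are not. We use
the same feedback for hashing, and carry it over to matrices by building
the trace into the norm. The hyperbolic cosine of a norm is the potential
used by Pinelis~\cite{Pinelis} for vector valued martingales. Our last step
is the standard argument for the Frobenius case of the Davis--Kahan
$\sin\Theta$ theorem~\cite{DK}. We prove everything we use from these
sources.

\section{The Hashed Projection}

Let $a_1,\ldots,a_p\in\R^n$ be the columns of $\mat{X}\neq\mat{0}$. As in
\cite[Theorem~1]{KM}, the functions $h:\{1,\ldots,p\}\to\{1,\ldots,d\}$ and
$\xi:\{1,\ldots,p\}\to\{\pm1\}$ are uniformly random, so all their values
are independent. Set $H_{jb}=\xi(j)1_{h(j)=b}$ and
$\tilde{\mat{X}}=\mat{X}\mat{H}$. Column $b$ of $\tilde{\mat{X}}$, which we
call a \emph{bucket}, equals $\sum_{j:h(j)=b}\xi(j)a_j$.

Let $u_1,\ldots,u_n$ be orthonormal eigenvectors of the Gram matrix
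$\mat{X}\mat{X}^\top$, with eigenvalues $\mu_1\geq\cdots\geq\mu_n$. For
$1\le k<n$, collect the first $k$ of them in $\mat{U}_1$ and the rest in
$\mat{U}_2$. Tildes denote the same objects for
$\tilde{\mat{X}}\tilde{\mat{X}}^\top$. The diagonal matrix $\mat{\Phi}$
holds the canonical angles between the ranges of $\mat{U}_1$ and
$\tilde{\mat{U}}_1$, that is, the angles whose cosines are the singular
values of $\mat{U}_1^\top\tilde{\mat{U}}_1$. The gap condition
of~\cite{KM}, for $\alpha,\gamma>0$, is
\begin{equation}\label{eqn:gap}
\tilde\mu_k\geq\alpha+\gamma
\quad\text{and}\quad
\mu_{k+1}\leq\alpha .
\end{equation}

\subsection{Analysis}

Two things should keep the Gram matrices close. There should be many
buckets, so that a typical insertion changes the error very little, and no
column should be heavy, so that even an unlucky insertion changes it
little. Given a gap, the subspaces will then be close as well. The
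following theorem makes this precise.

\begin{thm}[Subspace Approximation]\label{thm:main}
Let $0<\epsilon\leq1$, $0<\delta<1$ and $L=\log(1/\delta)$. Assume
\begin{equation}\label{eqn:hyp}
d\geq\frac{144L}{\epsilon^2}
\quad\text{and}\quad
\max_j\|a_j\|_2\leq\frac{\epsilon}{12L}\,\|\mat{X}\|_F .
\end{equation}
Then with probability at least $1-2\delta^2$, simultaneously for all
$k,\alpha,\gamma$ satisfying~\eqref{eqn:gap},
\[
\|\sin\mat{\Phi}\|_F\leq\|\mat{X}\|_F^2\,\frac{\epsilon}{\gamma}.
\]
\end{thm}

Theorem~\ref{thm:main} contains the theorem of~\cite{KM}. There the
assumptions are
\[
d\geq\frac{144\log(n/\delta)}{\epsilon^2}
\quad\text{and}\quad
\eta\leq\frac{\epsilon}{18\sqrt{2\log(n/\delta)\log(d/\delta)}},
\]
where $\eta$ is the largest value of $\|x\|_\infty/\|x\|_2$ over the
nonzero rows and differences of rows of $\mat{X}$. Both logarithms are at
least $L$, so $d\geq144L/\epsilon^2$ and $\eta\leq\epsilon/(12L)$. Summing
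$x_j^2\leq\eta^2\|x\|_2^2$ over the rows $x$ gives
$\|a_j\|_2\leq\eta\|\mat{X}\|_F$, and \eqref{eqn:hyp} follows. The success
probability in~\cite{KM} is printed as $6\delta$, evidently for
$1-6\delta$, which is less than $1-2\delta^2$.

The conclusion in~\cite{KM} is written $O(\epsilon/\gamma)$. Its constant
has to carry the scale of the data, because rescaling $\mat{X}$ changes
$\gamma$ but neither $\mat{\Phi}$ nor $\eta$. Our constant is no larger
than the one the original argument supplies. Indeed,
\cite[Corollary~4]{Weinberger} bounds the error in
$\langle x,x'\rangle$ by
$\frac\epsilon2(\|x\|_2^2+\|x'\|_2^2+\|x-x'\|_2^2)$. This is at least
$\epsilon\|x\|_2\|x'\|_2$, so the resulting Frobenius bound is at least
$\epsilon\|\mat{X}\|_F^2$.\footnote{The tail bound of~\cite{Weinberger}
assumes $\epsilon<1$, so that range is implicit in~\cite{KM}. For
$\epsilon>1$, a bound $O(\epsilon/\gamma)$ with a data dependent constant
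holds for every $\mat{H}$. It follows from \eqref{eqn:sin} below, since the
Gram matrices differ in Frobenius norm by at most
$\|\tilde{\mat{X}}\|_F^2+\|\mat{X}\|_F^2\leq2\sum_x\|x\|_1^2$, where $x$
runs over the rows.}

\section{Proof}

We use one elementary fact. For vectors $v,w$ in a Euclidean space,
\begin{equation}\label{eqn:cosh}
\tfrac12\bigl(\cosh\|v+w\|+\cosh\|v-w\|\bigr)\leq\cosh\|v\|\,\cosh\|w\| .
\end{equation}
To see this, note that $g(t)=\cosh\sqrt t=\sum_{m\geq0}t^m/(2m)!$ is convex
on $[0,\infty)$, so $\frac12(g(c+t)+g(c-t))$ is nondecreasing in
$t\in[0,c]$. For $c=\|v\|^2+\|w\|^2$, its value at
$t=2|\langle v,w\rangle|$ is the left side of \eqref{eqn:cosh}. Its value
at $t=2\|v\|\|w\|$ is the right side, by the addition formula for $\cosh$.

\paragraph{The potential.}
Rescale so that $\|\mat{X}\|_F^2=\sum_j\|a_j\|_2^2=1$, and put
$\lambda=3L/\epsilon$. The assumptions \eqref{eqn:hyp} become
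\begin{equation}\label{eqn:lambda}
16\lambda^2/d\leq L
\quad\text{and}\quad
4\lambda\|a_j\|_2\leq1\ \text{ for all } j.
\end{equation}
After $j$ features have been inserted, the buckets and the error are
\[
s_{b,j}=\sum_{i\leq j:\,h(i)=b}\xi(i)a_i,
\qquad
\mat{E}_j=\sum_{b=1}^d s_{b,j}s_{b,j}^\top-\sum_{i\leq j}a_ia_i^\top .
\]
Thus $\mat{E}_0=\mat{0}$ and
$\mat{E}_p=\tilde{\mat{X}}\tilde{\mat{X}}^\top-\mat{X}\mat{X}^\top$. On
$n\times n$ matrices define a Euclidean norm and a capped potential by
\[
\|\mat{A}\|^2=\|\mat{A}\|_F^2+(\tr\mat{A})^2,
\qquad
f(\mat{A})=\cosh\bigl(\lambda\min\{\|\mat{A}\|,\epsilon\}\bigr).
\]

\paragraph{Inserting one feature.}
Fix $h(i)$ and $\xi(i)$ for $i<j$, and let $\Ex_j$ average over $h(j)$ and
$\xi(j)$. We claim that
\begin{equation}\label{eqn:step}
\Ex_j f(\mat{E}_j)\leq\bigl(1+L\|a_j\|_2^2\bigr)f(\mat{E}_{j-1}).
\end{equation}
If $\|\mat{E}_{j-1}\|\geq\epsilon$ this is immediate, as $f$ is already at
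its maximum. Otherwise, writing $s_b=s_{b,j-1}$, we have
\[
\sum_b\|s_b\|_2^2=\tr\mat{E}_{j-1}+\sum_{i<j}\|a_i\|_2^2\leq\epsilon+1\leq2 .
\]
The insertion adds $\xi(j)a_j$ to bucket $h(j)$, so
\[
\mat{E}_j=\mat{E}_{j-1}+\xi(j)\mat{D}_{h(j)},
\quad\text{where}\quad
\mat{D}_b=a_js_b^\top+s_ba_j^\top .
\]
Both $\|\mat{D}_b\|_F$ and $|\tr\mat{D}_b|$ are at most
$2\|a_j\|_2\|s_b\|_2$. Hence
\[
\sum_b\|\mat{D}_b\|^2\leq8\|a_j\|_2^2\sum_b\|s_b\|_2^2\leq16\|a_j\|_2^2 ,
\]
and in particular $\lambda\|\mat{D}_b\|\leq1$ for every $b$,
by~\eqref{eqn:lambda}. Now bound $f(\mat{E}_j)$ by
$\cosh(\lambda\|\mat{E}_j\|)$, average over the sign
with~\eqref{eqn:cosh}, and use $\cosh t\leq1+t^2$ for $|t|\leq1$:
\[
\Ex_j f(\mat{E}_j)
\leq\cosh(\lambda\|\mat{E}_{j-1}\|)\cdot\frac1d\sum_b\cosh(\lambda\|\mat{D}_b\|)
\leq f(\mat{E}_{j-1})\Bigl(1+\frac{16\lambda^2}{d}\|a_j\|_2^2\Bigr).
\]
By \eqref{eqn:lambda}, this proves \eqref{eqn:step}.

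\paragraph{Inserting all features.}
Since $f(\mat{E}_0)=1$, iterating \eqref{eqn:step} gives
$\Ex f(\mat{E}_p)\leq\prod_j(1+L\|a_j\|_2^2)\leq e^L$. Whenever
$\|\mat{E}_p\|_F\geq\epsilon$ we have
$f(\mat{E}_p)=\cosh(3L)\geq e^{3L}/2$. By Markov's inequality,
\begin{equation}\label{eqn:gram}
\Pr\bigl[\|\mat{E}_p\|_F\geq\epsilon\bigr]\leq2e^{-2L}=2\delta^2 .
\end{equation}

\paragraph{Passing to subspaces.}
By the definition of the canonical angles,
$\|\sin\mat{\Phi}\|_F^2=k-\|\mat{U}_1^\top\tilde{\mat{U}}_1\|_F^2
=\|\mat{U}_2^\top\tilde{\mat{U}}_1\|_F^2$. For $\ell\leq k<i$, the
eigenvector equations give
\[
u_i^\top\mat{E}_p\tilde u_\ell=(\tilde\mu_\ell-\mu_i)\,u_i^\top\tilde u_\ell ,
\]
and $\tilde\mu_\ell-\mu_i\geq\gamma$ under \eqref{eqn:gap}. Squaring and
summing over these $i$ and $\ell$ yields
\begin{equation}\label{eqn:sin}
\gamma\,\|\sin\mat{\Phi}\|_F
\leq\|\mat{U}_2^\top\mat{E}_p\tilde{\mat{U}}_1\|_F
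\leq\|\mat{E}_p\|_F .
\end{equation}
The event in \eqref{eqn:gram} does not involve $k$, $\alpha$ or $\gamma$,
so \eqref{eqn:gram} and \eqref{eqn:sin} prove
Theorem~\ref{thm:main}.\qed

\section{Conclusion}

We have derived the subspace guarantee for hashed PCA from one estimate,
\eqref{eqn:step}, on the effect of inserting a single feature. The proof
also shows which assumptions matter. The number of buckets need not grow
with the number of examples, and nothing need be assumed about individual
examples or their differences. It is enough that no feature carries a large
share of $\|\mat{X}\|_F^2$.

\subsubsection*{References}

\begingroup
\renewcommand{\section}[2]{}%
\endgroup

\end{document}
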